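# An Elementary Proof of the Maryak–Chin Theorem on SPSA Without Injected Noise, With Two Corrections to Its Statement

Claude

*Autonomous unpublished manuscript*

**Abstract—** A theorem of Maryak and Chin states that, under twelve hypotheses, simultaneous perturbation stochastic approximation (SPSA) converges in probability to the global minima of a loss function without injected noise. We give a short proof that uses no large-deviation theorem and yields almost sure convergence. Two corrections to the printed statement are needed: the limit differential equation must descend, and the measurement noise must be centered given the current perturbation. The "stable" sets in the hypotheses are understood in the sense of Liapunov. The proof shows that the hypotheses allow only one critical point. We also show, by a one-dimensional double well, that the theorem becomes false if the stability requirement is dropped.

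**Index Terms—** Almost sure convergence, global optimization, local minima, simultaneous perturbation stochastic approximation (SPSA), stochastic approximation (SA).

## I. INTRODUCTION

Suppose that a loss function $L:\mathbf R^p\to\mathbf R$ has a global minimizer $\theta^*$, which we wish to locate from noisy measurements of $L$ alone. Spall's SPSA algorithm [10] does this with the recursion

$$\hat\theta_{k+1}=\hat\theta_k-a_k\hat g_k(\hat\theta_k),\qquad k\ge1, \tag{1}$$

where $\hat g_k$ estimates the gradient $g$ of $L$ from two measurements. The usual convergence theory for such recursions is local. Kushner [6] and Gelfand and Mitter [4] obtained global results for SA by adding noise whose effect decays slowly.

The main theorem of Maryak and Chin [9, Th. 2] says that, under their hypotheses J1–J12, the recursion (1) converges in probability to the global minima with no added noise. Their argument takes a sample-path large-deviation estimate from Kushner and Yin [8] and then carries over the long-time analysis of [6]. We know of no proof by another route. Jia and Ouyang [5] recently noted that the gains in [9] give a summable noise variance, unlike an annealing schedule. They proved global convergence for a related two-measurement method in an annealing regime.

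This paper proves the theorem of [9] directly, after correcting a sign and the conditioning of the noise. The proof has three steps.

1. Every limit point of the gradient flow is assumed to lie in one of several disjoint sets, which are stable in the sense of Liapunov. Since a ball is connected, there is only one such set.
2. Travel within that set is assumed to have arbitrarily small action, but climbing away from $\theta^*$ has a positive cost. Hence $\theta^*$ is the only critical point.
3. With only one critical point, a descent estimate gives almost sure convergence.

The only probabilistic limit theorem needed is that a martingale bounded in mean square converges almost surely.

The individual tools are classical. The bias estimate is Spall's [10]. The lower bound on the action adapts the Freidlin–Wentzell calculation for gradient systems [3]. The last step is a standard argument of the ODE method [7]; see [11] for much more general results on biased gradient search. That SA can be trapped at a nonglobal attractor is also well known [1], [2]. Our contribution is the observation in steps 1 and 2, together with an example checked against each hypothesis of [9].

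Section II states the hypotheses and the theorem. Section III shows that the theorem fails if unstable equilibria are admitted. Section IV is a summary, and the proofs are in the Appendix.

## II. CONVERGENCE OF SPSA WITHOUT INJECTED NOISE

The gradient estimate in (1) has components

$$\hat g_{ki}(\theta)=\frac{L(\theta+c_k\Delta_k)-L(\theta-c_k\Delta_k)+\varepsilon_k^{(+)}-\varepsilon_k^{(-)}}{2c_k\Delta_{ki}}, \tag{2}$$

where $\Delta_k$ is a random perturbation and $\varepsilon_k^{(\pm)}$ are measurement errors. Let $G_k$ be the sigma-algebra generated by $\hat\theta_1,\dots,\hat\theta_k$, and put

$$b_k(\theta)=E(\hat g_k(\theta)\mid G_k)-g(\theta),\qquad e_k=\hat g_k(\hat\theta_k)-E(\hat g_k(\hat\theta_k)\mid G_k).$$

Then (1) reads

$$\hat\theta_{k+1}=\hat\theta_k-a_k[g(\hat\theta_k)+b_k(\hat\theta_k)+e_k], \tag{3}$$

and the associated ordinary differential equation (ODE) is

$$\dot\theta=-g(\theta). \tag{4}$$

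We work in an open set $\Theta\subset\mathbf R^p$, and a prime denotes transpose. The hypotheses keep the labels of [9].

- **J1.** The vectors $\Delta_k$ are independent, and each is drawn independently of the past. Their components are independent and symmetric about zero, with $|\Delta_{ki}|\le\alpha_1$ and $E\Delta_{ki}^{-2}\le\alpha_2$.
- **J2.** Almost surely, $E(\varepsilon_k^{(+)}-\varepsilon_k^{(-)}\mid G_k,\Delta_k)=0$ and $E((\varepsilon_k^{(\pm)})^2\mid G_k)\le\alpha_3$.
- **J3.** (a) On $\Theta$, the loss has bounded continuous third derivatives. (b) $|L(\theta)|\to\infty$ as $|\theta|\to\infty$.
- **J4.** We have $a_k>0$, $a_k\to0$, $\sum a_k=\infty$ and $\sum(a_k/c_k)^2<\infty$, where $c_k=c/k^\gamma$, $c>0$ and $0<\gamma<1/2$.
- **J5.** The gradient is finite and Lipschitz on $\Theta$.
- **J6.** Solutions of (4) are uniquely determined by their initial points.
- **J7.** The limit points of (4) in $\Theta$ form a finite set. They, and all local and global minimizers of $L$, lie in the union of disjoint compact stable invariant sets $K_1,\dots,K_M$.
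- **J8.** For each $\eta>0$, the function $\exp(-2L/\eta^2)$ is integrable. The probability measures obtained by normalizing it have a weak limit as $\eta\to0$.
- **J9.** $E|e_1+\dots+e_k|<\infty$ for each $k$.
- **J10.** For each asymptotically stable point $\bar\theta$ of (4), there is a real function $H_1(\psi_1,\psi_2)$, continuous near the origin and continuously differentiable there in $\psi_1$. There is also a real function $H_2$, continuous and differentiable near the origin. These satisfy

$$\int_0^{N\tau}\! H_1(\psi_1(s),\psi_2(s))\,ds=\limsup_{m,n\to\infty}\frac\tau m\log E\exp\Big[\sum_{i=0}^{N-1}\psi_1'(i\tau)\sum_{j=im}^{im+m-1}b_{n+j}(\bar\theta+\psi_2(i\tau))\Big], \tag{5}$$

$$\int_0^{N\tau}\! H_2(\psi_1(s))\,ds=\limsup_{m,n\to\infty}\frac\tau m\log E\exp\Big[\sum_{i=0}^{N-1}\psi_1'(i\tau)\sum_{j=im}^{im+m-1}e_{n+j}\Big] \tag{6}$$

for all $\tau>0$, all integers $N\ge1$, and all $\psi_1,\psi_2$ that are constant on each $[i\tau,(i+1)\tau)$ and take values in fixed neighborhoods of the origin.

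The action of an absolutely continuous path $\phi:[0,T]\to\Theta$ is $S(T,\phi)=\int_0^T\bar L(\dot\phi,\phi)\,ds$, where

$$\bar H(\psi,\theta)=\tfrac12[H_1(2\psi,\theta)+H_2(2\psi)],\qquad \bar L(\beta,\theta)=\sup_\psi\,[\psi'(\beta+g(\theta))-\bar H(\psi,\theta)]. \tag{7}$$

All other paths have infinite action.

- **J11.** Given $\delta>0$ and $i$, there are a neighborhood $N_\rho(K_i)$ and a time $T_\rho<\infty$ with the following property. For any $x,y\in N_\rho(K_i)$, some path $\phi$ starts at $x$, reaches $y$ by time $T_\rho$, and has $S(T_\rho,\phi)\le\delta$.
- **J12.** There is a closed ball $D_1\subset\Theta$ whose interior contains every $K_i$. The iterates remain in $D_1$, also when the recursion is started there at a later index. Solutions of (4) that start in $D_1$ remain in it.

*Note 1 (first correction).* In [9] the ODE is printed as $\dot\theta=+g(\theta)$, with the corresponding sign in $\bar L$, although it is described as the mean ODE of (1). With that sign the hypotheses are contradictory for every $L$ that is continuous on $\mathbf R^p$.

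To see this, use J3(b) to choose $z$ minimizing $L$ outside the interior of $D_1$. If $z\notin D_1$, then $z$ is a local minimizer, contrary to J7 and J12. If $z\in\partial D_1$, then $g(z)$ is a nonnegative multiple of the outer normal. The ascending flow may not leave $D_1$, so $g(z)=0$. Thus $z$ is a limit point on $\partial D_1$, again contrary to J7 and J12.

*Note 2 (second correction).* The printed J2 conditions the mean of the noise on $G_k$ only. We also condition on $\Delta_k$, as do hypothesis H2 of [9] and the paper [10], to which J2 is attributed. The bias bound $O(c_k^2)$ quoted in [9] depends on this. Without it the theorem fails even for a quadratic loss (Section III, Comment 4). The printed J2 also contains a variant of (5), which we do not need and which holds in all our examples.

*Note 3 (conventions).* For the word "stable," [9] refers to [6]. We use its ordinary meaning, that of Liapunov: each neighborhood $U$ of $K_i$ contains a neighborhood $V$ of $K_i$ such that solutions starting in $V$ stay in $U$. Section III treats the weaker reading that admits unstable equilibria.

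Where (7) needs $H_1$ away from the stable points, it is given by the same formula (5) at the point in question. The supremum in (7) may range over $\mathbf R^p$ or over a fixed neighborhood of the origin; our arguments cover both choices.

The following result contains [9, Th. 2] as corrected above. Its proof is in the Appendix and does not use J3(b) or J8.

**Theorem 1:** Assume J1–J12 as stated here, with stability in the sense of Liapunov. Then $\theta^*$ is the only critical point of $L$ in $\Theta$, and $\hat\theta_k\to\theta^*$ almost surely. In particular, $\hat\theta_k$ converges in probability to the set of global minima of $L$.

## III. FAILURE OF GLOBAL CONVERGENCE ON A DOUBLE WELL

Theorem 1 shows that the hypotheses exclude losses with competing local minima. One might try to admit such losses by allowing some $K_i$ to be unstable, or by disregarding unstable equilibria in J7. Neither change preserves the conclusion.

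Take $p=1$, $\Theta=(-4,4)$, $D_1=[-3,3]$, and

$$L(\theta)=3\theta^4-4\theta^3-12\theta^2+32,\qquad g(\theta)=12\theta(\theta+1)(\theta-2). \tag{8}$$

This loss has a local minimum at $-1$, a local maximum at $0$, and its unique global minimum at $2$. Let $\Delta_k=\pm1$ and $\xi_k=\pm100$, with all signs fair and independent, and set

$$a_k=\frac1{1000k},\qquad c_k=\frac1{10k^{1/4}},\qquad \varepsilon_k^{(\pm)}=\pm c_k\xi_k. \tag{9}$$

**Theorem 2:** With the sets $\{-1\}$, $\{0\}$, $\{2\}$ as the $K_i$, the example (8), (9) satisfies J1–J12, except that $\{0\}$ is not stable. For every starting point $\hat\theta_1\in[-3,-0.9]$,

$$P(\hat\theta_k\le-0.1\text{ for all }k)>8/9.$$

Hence $\hat\theta_k$ does not converge in probability to the global minimizer.

*Comments:*

1) The noise is strong enough to overcome the drift between the wells, since $|e_k|=100$ while $|g|\le54$ on $[-1,2]$. Trapping occurs because $\sum a_k^2Ee_k^2$ is finite and small. The annealing analysis in [6] concerns logarithmically decreasing gains, which J4 excludes.

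2) The measurement noise in (9) shrinks with $c_k$ because J10 requires it to. The proof of Lemma 1 shows that J10 keeps $E|e_k|^2$ bounded for large $k$. Independent measurement errors of fixed positive variance would make this moment grow at least like $c_k^{-2}$.

3) Theorem 1 is not vacuous. With $L(\theta)=50\theta^2$, the choices (9), and $K_1=\{0\}$, the verification in the Appendix gives all of J1–J12.

4) To justify Note 2, keep $L(\theta)=50\theta^2$ but take $\varepsilon_k^{(\pm)}=\pm c_k(\xi_k+\Delta_k)$. This noise is centered given $G_k$. Now $b_k\equiv1$, $H_1(\psi_1,\psi_2)=\psi_1$, and $e_k$ is unchanged. The other hypotheses are verified as before, with $\beta+g-1$ in place of $\beta+g$ in J11. However,
$$E\hat\theta_{k+1}+0.01=(1-100a_k)(E\hat\theta_k+0.01),$$
so $E\hat\theta_k\to-0.01$. The iterates are bounded, so they cannot converge in probability to $0$.

## IV. SUMMARY

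With the descending ODE, noise centered given the perturbation, and Liapunov stability in J7, the theorem of Maryak and Chin has an elementary proof and holds almost surely. The reason is that its hypotheses leave the loss only one critical point. If unstable equilibria are admitted, the conclusion fails already in dimension one. The theorem therefore gives no guarantee that basic SPSA escapes from nonglobal minima.

## APPENDIX (TWO LEMMAS AND THE PROOFS OF THEOREMS 1 AND 2)

The two lemmas assume the hypotheses of Theorem 1. We write $L^*=L(\theta^*)$.

**Lemma 1:**

(a) Uniformly on compact subsets of $\Theta$, $b_k(\theta)=O(c_k^2)$.

(b) The function $\bar H$ does not depend on $\theta$, vanishes at $0$, and is $o(|\psi|)$ as $\psi\to0$.

(c) The series $\sum a_ke_k$ converges almost surely.

*Proof:* (a) For $\theta$ in a compact subset of $\Theta$ and $k$ large, Taylor's formula gives

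$$\hat g_{ki}(\theta)=g_i(\theta)+\sum_{j\ne i}g_j(\theta)\frac{\Delta_{kj}}{\Delta_{ki}}+\frac{\varepsilon_k^{(+)}-\varepsilon_k^{(-)}}{2c_k\Delta_{ki}}+\frac{O(c_k^2)}{\Delta_{ki}},$$

with a nonrandom constant in the $O$ term. The two middle terms are integrable by the Cauchy–Schwarz inequality, and have mean zero given $G_k$ by J1 and J2. Since $E|\Delta_{ki}|^{-1}\le\sqrt{\alpha_2}$, the claim follows.

(b) By (a), the right side of (5) is zero, so $H_1=0$ and $\bar H(\psi)=H_2(2\psi)/2$. Taking $N=\tau=1$ in (6) gives

$$H_2(\psi)=\limsup_{m,n\to\infty}\frac1m\log E\exp[\psi'(e_n+\dots+e_{n+m-1})]. \tag{10}$$

Thus $H_2(0)=0$, and $H_2\ge0$ by Jensen's inequality. As $H_2$ is differentiable at its minimum point $0$, it is $o(|\psi|)$.

(c) The $e_k$ are martingale differences: they are integrable by J9, $e_k$ is $G_{k+1}$-measurable by (1), and $E(e_k\mid G_k)=0$.

Apply (10) to the $2p$ vectors $\psi=\pm\lambda u_i$, where the $u_i$ are the coordinate vectors and $\lambda>0$ is small. Since $H_2$ is finite at these points, there are $m$ and $C$ such that the expectations in (10) are at most $C$ for all large $n$. Jensen's inequality, conditional on $G_{n+1}$, then gives $E\exp(\pm\lambda e_{ni})\le C$. Hence $E|e_n|^2$ is bounded for large $n$.

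By J4, $\sum a_k^2<\infty$. The partial sums of a tail of $\sum a_ke_k$ therefore form a martingale bounded in mean square, which converges almost surely. Q.E.D.

**Lemma 2:** The only critical point of $L$ in $\Theta$ is $\theta^*$.

*Proof:* We first show that $M=1$. Choose disjoint neighborhoods $U_i$ of the $K_i$. By stability, there are open sets $V_i\supset K_i$ such that a solution of (4) that meets $V_i$ stays in $U_i$ afterward. Let $W_i$ be the set of points of $D_1$ whose solution meets $V_i$.

The $W_i$ are nonempty and disjoint. They are open in $D_1$, because solutions depend continuously on their initial points. They cover $D_1$, because every solution in $D_1$ has a limit point, which by J7 lies in some $K_i$. Since $D_1$ is connected, $M=1$.

Every critical point is the limit point of a constant solution. So the critical points in $\Theta$ are finite in number, and all lie in $K_1$. One of them is $\theta^*$. Suppose that $y$ is another.

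Choose a closed ball $B\subset\Theta$, centered at $\theta^*$, that contains no other critical point. Then $y\notin B$. Also $h=\min_{\partial B}L-L^*>0$, since a global minimizer on $\partial B$ would be critical. On the compact set

$$A=\{\theta\in B:\ h/2\le L(\theta)-L^*\le h\},$$

$|g|$ lies between two positive constants. By Lemma 1(b), we can therefore fix a small $\lambda>0$ such that $\bar H(\lambda g(\theta))\le\lambda|g(\theta)|^2$ on $A$. Testing the supremum in (7) with $\psi=0$ and with $\psi=\lambda g(\theta)$ gives

$$\bar L\ge0\ \text{ everywhere},\qquad \bar L(\beta,\theta)\ge\lambda\,g(\theta)'\beta\ \text{ for }\theta\in A. \tag{11}$$

Let $\phi$ be an absolutely continuous path on $[0,T]$ that starts at $\theta^*$ and visits $y$. Let $t_2$ be the first time at which $L(\phi)=L^*+h$. This occurs no later than the first visit to $\partial B$. Let $t_1$ be the last time before $t_2$ at which $L(\phi)=L^*+h/2$. The path lies in $A$ during $[t_1,t_2]$, so by (11),

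$$S(T,\phi)\ge\lambda\int_{t_1}^{t_2}g(\phi)'\dot\phi\,ds=\lambda h/2 .$$

Since $\theta^*,y\in K_1$, this contradicts J11 with $\delta<\lambda h/2$. Q.E.D.

*Proof of Theorem 1:* Lemma 2 gives the first assertion. For the second, fix an outcome for which the iterates stay in $D_1$ and parts (a) and (c) of Lemma 1 hold. Put

$$y_k=\hat\theta_k-\sum_{j\ge k}a_je_j .$$

Then $y_k-\hat\theta_k\to0$, so $y_k$ eventually lies in a slightly larger closed ball $D\subset\Theta$. By (3), Lemma 1(a) and J5,

$$y_{k+1}=y_k-a_k[g(\hat\theta_k)+b_k(\hat\theta_k)]=y_k-a_k[g(y_k)+o(1)].$$

Since $g$ is bounded and Lipschitz on $D$, the mean value theorem gives

$$L(y_{k+1})=L(y_k)-a_k[\,|g(y_k)|^2+o(1)]. \tag{12}$$

Fix $\epsilon>0$. By Lemma 2, there is $\mu>0$ such that $|g|^2\ge2\mu$ on $\{\theta\in D:L(\theta)\ge L^*+\epsilon\}$. For all large $k$, (12) has two consequences:

- If $L(y_k)\ge L^*+\epsilon$, the next step lowers $L$ by at least $\mu a_k$.
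- No step raises $L$ by more than $\epsilon$.

Because $\sum a_k=\infty$, the first forces $L(y_k)<L^*+\epsilon$ at some such index. The two together then keep $L(y_k)\le L^*+2\epsilon$ from that index on.

Thus $L(y_k)\to L^*$. As $\theta^*$ is the only minimizer in the compact set $D$, we get $y_k\to\theta^*$, and hence $\hat\theta_k\to\theta^*$. Q.E.D.

*Proof of Theorem 2:* Taylor's formula is exact for the quartic (8), and gives

$$b_k(\theta)=c_k^2(12\theta-4),\qquad e_k=\xi_k/\Delta_k.$$

So $|b_k|\le0.4$ on $D_1$, and the $e_k$ are independent and equal to $\pm100$ with equal probabilities.

Hypotheses J1–J6 and J9 are immediate. The limit points of (4) are $-1$, $0$ and $2$, which gives J7 apart from the stability of $\{0\}$. Hypothesis J8 holds with the point mass at $2$ as the limit. By independence, J10 holds with $H_1=0$ and $H_2(\psi)=\log\cosh(100\psi)$.

For J11, note that

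$$\bar H(\psi)=\tfrac12\log\cosh(200\psi)\ge100|\psi|-\tfrac12\log2 .$$

Hence $\bar L(\beta,\theta)<1$ whenever $|\beta+g(\theta)|\le100$. Choose $\rho\le\delta/2$ so small that $|g|\le98$ within distance $\rho$ of each critical point. Given $x,y$ in one of these neighborhoods, move from $x$ to $y$ at unit speed, and then rest until time $T_\rho=2\rho$. The action is at most $2\rho\le\delta$.

For J12, write the recursion as

$$\hat\theta_{k+1}=F_k(\hat\theta_k)-a_ke_k,\qquad F_k(\theta)=\theta-a_k[g(\theta)+b_k(\theta)].$$

On $D_1$ the derivative of $g+b_k$ is at most $373$, so $F_k$ is increasing there. We have $g(-3)=-360$, $g(3)=144$ and $|b_k+e_k|\le100.4$. Each step therefore moves both endpoints of $D_1$ inward and, by monotonicity, maps $D_1$ into itself. The same signs of $g$ show that (4) preserves $D_1$.

It remains to bound the probability of escape. On $[-0.9,-0.1]$,

$$g(\theta)=12|\theta|(1-|\theta|)(2+|\theta|)>2,$$

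so $F_k(\theta)\le\theta$ there. Suppose that $n$ is the first index with $\hat\theta_n>-0.1$, and let $l<n$ be the last index before it with $\hat\theta_l\le-0.9$. Then $F_l(\hat\theta_l)\le F_l(-0.9)\le-0.9$, and $F_k(\hat\theta_k)\le\hat\theta_k$ for $l<k<n$. Summing the steps gives

$$-0.1<\hat\theta_n\le-0.9-\sum_{k=l}^{n-1}a_ke_k .$$

Some partial sum of $\sum a_ke_k$ must therefore exceed $0.4$ in absolute value. By Kolmogorov's maximal inequality, this has probability at most

$$\frac1{0.4^2}\sum_{k\ge1}\frac1{100k^2}=\frac{\pi^2}{96}<\frac19 .$$

Q.E.D.
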